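# A Sharp Threshold for Stochastic Dominance in Out-of-Sample Portfolio Performance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We rank combinations of the sample mean-variance and sample minimum-variance portfolios by the whole distribution of their out-of-sample utility. Returns are iid Gaussian, with $N\ge2$ assets and $T>N+7$ observations. We prove that, as the weight on the sample mean-variance portfolio falls from one to $(T-N+1)/T$, no quantile of out-of-sample utility decreases, whatever the means, covariances, and risk aversion. The sample mean-variance portfolio is therefore first-order stochastically dominated by a rule that needs no tuning. The threshold is exact: a constant weight is undominated by other constant weights if and only if it is at most $(T-N+1)/T$. When $N/T\to\rho\in(0,1)$, the ordering holds up to a vanishing error for weights above $(1-\rho)^2$ and fails below that value. The proofs use a representation of out-of-sample utility by three independent scalar random variables.

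**Keywords:** parameter uncertainty, stochastic dominance, shrinkage.
**JEL Classification:** G11, C13

## 1 Introduction

Is there an amount of shrinkage that all investors would accept? The out-of-sample utility (OOSU) of an estimated portfolio depends on the sample, so choosing a portfolio rule means choosing a lottery over utilities. Kan and Zhou (2007) rank these lotteries by their means. Lassance, Martín-Utrera, and Simaan (2022), hereafter LMS, show that they are also very dispersed. They trace an efficient frontier in OOSU mean and volatility for portfolios that put weight $\kappa$ on the sample mean-variance (SMV) portfolio and $1-\kappa$ on the sample global-minimum-variance (SGMV) portfolio. They then select $\kappa$ with a criterion that is asymptotically a quantile of OOSU.

Their choice depends on the quantile that the investor cares about and on unknown parameters. We ask which intensities $\kappa$ can be discarded without knowing either. Two moments cannot settle this, because in finite samples OOSU is bounded above and has a power-law left tail. One might even expect that nothing can be discarded. Shrinkage could remove the best outcomes along with the worst, and with a known covariance matrix a theorem of Brown and Hwang (1989) rules out a uniform improvement on the plug-in portfolio.

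We find that a definite range can be discarded when the covariance matrix is estimated. With iid Gaussian returns, $N\ge2$ assets, and $T>N+7$ observations, the dividing line is

$$\bar\kappa=\frac{T-N+1}{T}.\tag{1}$$

Under these assumptions, the paper makes four contributions. First, we express the out-of-sample mean and variance of a portfolio with constant intensity through one normal, one chi-square, and one beta variable.

Our second and main contribution is to prove that OOSU is stochastically decreasing in $\kappa$ on $[\bar\kappa,1]$, for all means, covariances, and risk aversions. Every investor who prefers more OOSU to less accepts the move from the SMV portfolio to $\bar\kappa$, even one who enjoys estimation risk.

Third, we show that no intensity in $[0,\bar\kappa]$ is dominated by another constant intensity. This interval is thus the distributional counterpart of the LMS frontier. We also show that the mean-optimal and robust portfolios in the literature need not dominate the SMV portfolio.

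Fourth, we bound the failure of dominance below $\bar\kappa$ by a beta tail probability that involves no unknown parameters. When $N/T\to\rho\in(0,1)$, this gives a second sharp threshold, $(1-\rho)^2$, for dominance up to a vanishing error.

## 2 Literature review

Our work is closest to LMS. They prove that OOSU variance increases with $\kappa$ beyond the mean-optimal intensity of Kan, Wang, and Zhou (2022), so larger intensities are worse in both of the first two moments. Kan and Zhou (2007) and Frahm and Memmel (2010) obtain dominance in expected loss, and Bodnar, Okhrin, and Parolya (2023) optimize the high-dimensional limit of OOSU. To our knowledge, first-order dominance over the SMV portfolio, in finite samples and for all parameter values, has not been established before.

We also build on exact distribution theory for sample portfolios (Kan and Smith, 2008; Bodnar and Okhrin, 2011; Kan, Lassance, and Wang, 2024). Our representation of the out-of-sample mean alone is of the type given by Bodnar and Okhrin. The new point is that the same three variables also deliver the out-of-sample variance. The representation of Kan, Wang, and Zhou (2022) on which LMS rely uses twelve variables. Unlike ours, it also covers estimated intensities.

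Finally, our criterion is the universal, or stochastic, domination of Hwang (1985), which Manski and Tetenov (2023) develop for general decision problems. Hwang, and Brown and Hwang (1989), study location problems, whereas the portfolio error mixes location and scale. Lam (2021) shows that, in fixed dimension, smooth modifications of a plug-in optimizer cannot improve the limiting law of its scaled loss in the second-order stochastic sense. Our result is compatible with his, because $1-\bar\kappa$ is of order $1/T$ when $N$ is fixed.

## 3 Mean-variance portfolios

Excess returns have mean $\mu$ and positive-definite covariance matrix $\Sigma$. An investor with risk aversion $\gamma>0$ chooses weights with $w^\top\mathbf 1=1$ and obtains

$$U(w)=w^\top\mu-\frac\gamma2\,w^\top\Sigma w .$$

We call $(\mu,\Sigma,\gamma)$ a *market*. Let $w_g=\Sigma^{-1}\mathbf 1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$ be the minimum-variance portfolio, with mean $\mu_g$ and variance $\sigma_g^2$. Define $\psi\ge0$ by $\psi^2=\mu^\top\Sigma^{-1}\mu-\mu_g^2/\sigma_g^2$. The optimal portfolio and its utility are

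$$w^\star=w_g+\frac1\gamma\Sigma^{-1}(\mu-\mu_g\mathbf 1),\qquad U(w^\star)=U(w_g)+\frac{\psi^2}{2\gamma}.$$

## 4 The distribution of out-of-sample utility

### 4.1 Assumptions and sample portfolios

We work under the two assumptions of LMS.

**Assumption 1.** *$N\ge2$ and $T>N+7$.*

**Assumption 2.** *The observed returns $r_1,\dots,r_T$ are iid $\mathcal N(\mu,\Sigma)$.*

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix, both with divisor $T$. Substituting them into $w^\star$ and $w_g$ gives the SMV portfolio $\hat w^\star$ and the SGMV portfolio $\hat w_g$. The shrinkage portfolio is

$$\hat w(\kappa)=(1-\kappa)\hat w_g+\kappa\hat w^\star,\qquad\kappa\in[0,1],$$

and its OOSU is the random variable $U_\kappa=U(\hat w(\kappa))$. Intensities are constants unless we say otherwise. Kan, Wang, and Zhou (2022) show that $\mathbb E[U_\kappa]$ is a strictly concave quadratic in $\kappa$, maximized at

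$$\kappa_E^\star=\kappa_\infty\,\frac{\psi^2}{\psi^2+(N-1)/T},\qquad\kappa_\infty=\frac{(T-N)(T-N-3)}{T(T-2)}.\tag{2}$$

The robust intensity $\kappa_R^\star$ of LMS maximizes OOSU mean minus a multiple of OOSU standard deviation. Their Proposition 7 gives $\kappa_R^\star\le\kappa_E^\star$.

### 4.2 A three-variable representation

Take independent random variables

$$\xi\sim\mathcal N(0,1),\qquad v\sim\chi^2_{T-N+1},\qquad B\sim\mathrm{Beta}\Big(\frac{T-N+2}2,\frac{N-2}2\Big),\tag{3}$$

with $B=1$ if $N=2$. All proofs are in the Appendix.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and define*

$$S_\kappa=\gamma^2\sigma_g^2+\frac{\kappa^2T}{vB},\qquad Z_\kappa=\frac{\kappa T\psi}{v}+\sqrt{\frac{S_\kappa}{v}}\;\xi .$$

*Then, for each $\kappa$,*

$$\Big(\hat w(\kappa)^\top\mu,\ \hat w(\kappa)^\top\Sigma\hat w(\kappa)\Big)\overset d=\Big(\mu_g+\frac{\psi Z_\kappa}{\gamma},\ \sigma_g^2+\frac{Z_\kappa^2+(1-B)S_\kappa}{\gamma^2B}\Big).$$

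The variable $Z_\kappa$ is the exposure to the one zero-cost direction that earns a premium, and its ideal value is $\psi$. Covariance estimation multiplies the intended exposure by $T/v$. The variable $B$ governs how much unrewarded risk comes with that exposure.

## 5 Stochastic dominance in finite samples

We say that a portfolio rule $\hat w_1$ *dominates* a rule $\hat w_2$ if

$$\Pr[U(\hat w_1)\ge u]\ \ge\ \Pr[U(\hat w_2)\ge u]\quad\text{for every }u\in\mathbb R\text{ and every market.}$$

Section 5.1 gives the main result. Sections 5.2 and 5.3 show that it leaves no further intensity to discard.

### 5.1 The dominance threshold

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $0\le\kappa_1<\kappa_2\le1$. In every market and for every $u$,*

$$\Pr[U_{\kappa_2}\ge u]-\Pr[U_{\kappa_1}\ge u]\ \le\ \Pr[\bar\kappa B>\kappa_1].\tag{4}$$

*In particular, $\hat w(\kappa_1)$ dominates $\hat w(\kappa_2)$ whenever $\kappa_1\ge\bar\kappa$.*

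**Corollary 1.** *Under Assumptions 1 and 2, the portfolio*

$$\hat w(\bar\kappa)=\frac{N-1}{T}\,\hat w_g+\frac{T-N+1}{T}\,\hat w^\star$$

*dominates the SMV portfolio, and it has a strictly larger OOSU mean in every market.*

The portfolio $\hat w(\bar\kappa)$ is thus at least as good as the SMV portfolio in Value-at-Risk and expected shortfall of OOSU at every level. It also has at least the same chance of reaching any utility target. Since $\bar\kappa$ depends only on $N$ and $T$, the guarantee applies to the portfolio that is actually implemented.

The threshold has a simple reading. The logarithm of the exposure multiplier $\kappa T/v$ has its mode at $\log(\kappa/\bar\kappa)$, so overexposure is the most likely outcome when $\kappa>\bar\kappa$. The comparison does not hold sample by sample, however, because the SMV portfolio can do better when $v$ is large. The proof shows that such samples are outweighed at every utility level.

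The gain can be large. In the main calibration of LMS, $T=120$, $N=25$, $\gamma=3$, and $\psi^2=0.0625$. Then $\bar\kappa=0.8$, and moving from $\kappa=1$ to $\bar\kappa$ raises mean monthly OOSU by 2.7 percentage points. Many investors will want to go further, since $\kappa_E^\star=0.147$ in that market.

### 5.2 Why the threshold cannot be lowered

Write $\mathcal L(a,b)=(b-a)/\log(b/a)$ for the logarithmic mean, with $\mathcal L(0,b)=0$. The next result also covers estimated intensities.

**Proposition 3.** *Let Assumptions 1 and 2 hold. Take a sequence of markets with $\gamma\sigma_g$ fixed and $\psi\to\infty$, along which an intensity $\hat\kappa$ converges in probability to a constant $\kappa_1$. If $\kappa_1<\kappa_2\le1$ and $\mathcal L(\kappa_1,\kappa_2)<\bar\kappa$, then $\hat w(\hat\kappa)$ does not dominate $\hat w(\kappa_2)$.*

Because $\mathcal L(\kappa_1,\kappa_2)<\kappa_2$, no intensity $\kappa_2\le\bar\kappa$ is dominated by a smaller one.

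The proposition also applies to existing rules. For $T=120$ and $N=25$, we have $\kappa_\infty\approx0.617$ and $\mathcal L(\kappa_\infty,1)\approx0.793<0.8$. As $\psi\to\infty$, both $\kappa_E^\star$ and its feasible version converge to $\kappa_\infty$, and every limit point of $\kappa_R^\star$ is at most $\kappa_\infty$. At these dimensions, none of the three rules dominates the SMV portfolio. The failure we exhibit concerns the best outcomes in markets with very high Sharpe ratios, so it is no argument against using those rules.

### 5.3 The efficient intensities

It remains to ask whether a larger intensity can dominate a smaller one. The left tail rules this out.

**Proposition 4.** *Let Assumptions 1 and 2 hold, and put $m=T-N+1$. In each market there is a constant $C>0$ such that, for every $\kappa>0$,*

$$\Pr[U_\kappa<-\ell]\sim C\,\kappa^{m/2}\,\ell^{-m/4}\qquad\text{as }\ell\to\infty .$$

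*For the SGMV portfolio, $\Pr[U_0<-\ell]=O(\ell^{-m/2})$.*

**Corollary 2.** *Under Assumptions 1 and 2, $\hat w(\kappa)$ is dominated by a shrinkage portfolio with a different constant intensity if and only if $\kappa>\bar\kappa$.*

LMS show that, when $\psi>0$, a small positive intensity improves on the SGMV portfolio in both OOSU mean and variance. Proposition 4 shows the cost of that improvement: any positive intensity halves the tail exponent of the loss.

## 6 Extensions and implications

### 6.1 Approximate dominance in high dimensions

Let $\varepsilon(\kappa_1,\kappa_2)$ be the supremum of the left side of (4) over all $u$ and all markets. It equals zero exactly when $\hat w(\kappa_1)$ dominates $\hat w(\kappa_2)$.

**Proposition 5.** *Let Assumption 2 hold, let $T\to\infty$ with $N/T\to\rho\in(0,1)$, and fix $0\le\kappa_1<\kappa_2\le1$.*

1. *If $\kappa_1>(1-\rho)^2$, then $\varepsilon(\kappa_1,\kappa_2)\to0$.*
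2. *If $\kappa_2\le(1-\rho)^2$, then $\varepsilon(\kappa_1,\kappa_2)\to1$.*

High-dimensional problems therefore have two thresholds. Down to about $1-\rho$, further shrinkage never lowers the chance of reaching a utility target. Between $1-\rho$ and $(1-\rho)^2$, it lowers that chance by at most a vanishing amount, uniformly over markets.

### 6.2 A risk-free asset and discount factor models

With a risk-free asset the budget constraint on $w$ disappears. The corresponding rules are the two-fund portfolios $\tilde w(\kappa)=(\kappa/\gamma)\hat\Sigma^{-1}\hat\mu$ of Kan and Zhou (2007).

**Proposition 6.** *Let Assumptions 1 and 2 hold, and let $0\le\kappa_1<\kappa_2\le1$. Then $\tilde w(\kappa_1)$ dominates $\tilde w(\kappa_2)$ if $\kappa_1\ge(T-N)/T$, and it does not if $\kappa_2\le(T-N)/T$.*

In both settings the threshold is one minus the number of free weights per observation.

LMS observe that the out-of-sample $R^2$ of a linear stochastic discount factor is a positive multiple of OOSU at $\gamma=1$. Hence, for $\mu\ne0$, multiplying the sample loadings $\hat\Sigma^{-1}\hat\mu$ by $1-N/T$ weakly raises every quantile of that $R^2$.

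### 6.3 The role of covariance estimation

If $\Sigma$ is known, equation (A1) below turns portfolio choice into the estimation of a normal mean with identity covariance matrix. The plug-in portfolio then corresponds to the usual estimator. Brown and Hwang (1989) prove that, in any dimension, no estimator improves on that one simultaneously for all nondecreasing functions of the Euclidean error. Corollary 1 is therefore an effect of estimating the covariance matrix.

## 7 Conclusion

For iid Gaussian returns and $T>N+7$, stochastic dominance among constant shrinkage intensities eliminates exactly those above $(T-N+1)/T$. The SMV portfolio is among them, so the case against it does not depend on any attitude toward estimation risk.

Two questions remain open. We do not know whether a data-dependent intensity dominates $\hat w(\bar\kappa)$. Nor do we know whether, in a given market, $\kappa_E^\star$ is preferable to all larger intensities in the second-order stochastic sense.

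## Appendix: Proofs of all results

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The centered normal density with variance, or covariance matrix, $V$ is $\varphi_V$.

### A.1 Canonical form

Put $p=N-1$, $m=T-p$, $c=\kappa T$, and $s=\gamma\sigma_g\sqrt T$. Choose an $N\times p$ matrix $\mathbf P$ with $\mathbf P^\top\mathbf 1=0$ and $\mathbf P^\top\Sigma\mathbf P=I$. Then $\mathbf P^\top\Sigma w_g=0$, and $\vartheta=\sqrt T\,\mathbf P^\top\mu$ satisfies $|\vartheta|^2=T\psi^2$. Every fully invested portfolio can be written $w=w_g+\mathbf Pb/(\gamma\sqrt T)$, and

$$w^\top\mu=\mu_g+\frac{b^\top\vartheta}{\gamma T},\qquad w^\top\Sigma w=\sigma_g^2+\frac{|b|^2}{\gamma^2T},\qquad U(w)=U(w^\star)-\frac{|b-\vartheta|^2}{2\gamma T}.\tag{A1}$$

We use the following fact (Muirhead, 1982, Theorem 3.2.10). Partition a Wishart matrix with $n$ degrees of freedom and identity scale into a scalar $W_{11}$, a vector $W_{21}$, and an $n'\times n'$ block $W_{22}$. Then $W_{11}-W_{21}^\top W_{22}^{-1}W_{21}\sim\chi^2_{n-n'}$ is independent of $(W_{21},W_{22})$, and $W_{21}\mid W_{22}\sim\mathcal N(0,W_{22})$.

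Let $X=\sqrt T\,\mathbf P^\top\hat\mu\sim\mathcal N(\vartheta,I)$. Let $W=T\,\mathbf P^\top\hat\Sigma\mathbf P$, which is Wishart with $T-1$ degrees of freedom and identity scale. By the fact above, $T\,\mathbf P^\top\hat\Sigma w_g\mid W\sim\mathcal N(0,\sigma_g^2W)$. The portfolio $\hat w(\kappa)$ maximizes $\kappa w^\top\hat\mu-\frac\gamma2w^\top\hat\Sigma w$ under the budget constraint. Its first-order condition gives

$$b=cW^{-1}X+sW^{-1/2}\zeta,\tag{A2}$$

where $\zeta\sim\mathcal N(0,I)$ and $X,W,\zeta$ are independent.

### A.2 Proof of Proposition 1

For a unit vector $\omega$, let $t$ be a random vector in $\omega^\perp$ with density proportional to $(1+|t|^2)^{-T/2}$, independent of $v\sim\chi_m^2$ and $\xi\sim\mathcal N(0,1)$. If $p=1$, take $t=0$. The variable $B=1/(1+|t|^2)$ has the law in (3).

**Lemma A.1.** *Let $y=|y|\omega$, and let $S(\cdot)$ be a positive measurable function. Set $S=S(vB)$ and*

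$$\beta=\frac{|y|}v+\sqrt{\frac Sv}\,\xi,\qquad b=\beta\omega+\sqrt{\beta^2+S}\;t.\tag{A3}$$

*Then, for a constant $C$ depending only on $p$ and $T$, the density of $b$ is*

$$C\int_0^\infty A^{(T-1)/2}e^{-A/2}\varphi_\Gamma(Ab-y)\,dA,\qquad\Gamma=A\big[(S(A)+|b|^2)I-bb^\top\big].\tag{A4}$$

*Proof.* Change variables from $(v,\beta,t)$ to $(A,\beta,t)$, where $A=vB$, and then to $(A,b)$. The two steps contribute the factors $1+|t|^2$ and $(\beta^2+S)^{-(p-1)/2}$. Since $(1+|t|^2)(\beta^2+S)=S+|b|^2$, the density of $(A,b)$ is a constant times

$$A^{(m-1)/2}S^{-1/2}(S+|b|^2)^{-(p-1)/2}\exp\Big(-\frac v2-\frac{(v\beta-|y|)^2}{2vS}\Big).$$

Now $\det\Gamma=A^pS(S+|b|^2)^{p-1}$ and $\Gamma^{-1}=(I+bb^\top/S)/[A(S+|b|^2)]$. Using $v(\beta^2+S)=A(S+|b|^2)$ and $\beta|y|=b^\top y$, we get

$$v+\frac{(v\beta-|y|)^2}{vS}=\frac{A(S+|b|^2)}S-\frac{2b^\top y}S+\frac{S|y|^2+(b^\top y)^2}{AS(S+|b|^2)}=A+(Ab-y)^\top\Gamma^{-1}(Ab-y).$$

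Integrating over $A$ gives (A4). ∎

Condition on $X$ in (A2), and take $\omega=X/|X|$ as the first axis. Let $v=W_{11}-W_{21}^\top W_{22}^{-1}W_{21}$, and regard $g=-W_{22}^{-1}W_{21}$ as a vector in $\omega^\perp$. Block inversion gives

$$W^{-1}=\frac{(\omega+g)(\omega+g)^\top}{v}+\mathrm{diag}(0,W_{22}^{-1}).\tag{A5}$$

Hence $b$ has the law of $\beta(\omega+g)+sg'$, where $\beta=c|X|/v+s\xi/\sqrt v$. Given $W_{22}$, the vectors $g$ and $g'$ are independent $\mathcal N(0,W_{22}^{-1})$, and they are independent of $(v,\xi)$. The marginal density of such a vector is proportional to

$$\mathbb E\big[(\det W_{22})^{1/2}e^{-t^\top W_{22}t/2}\big]\propto(1+|t|^2)^{-T/2}.$$

So, given $X$, the vector $b$ has the form (A3) with $y=cX$ and $S\equiv s^2$.

Now average (A4) over $y=cX\sim\mathcal N(c\vartheta,c^2I)$. This replaces $y$ by $c\vartheta$ and $\Gamma$ by $\Gamma+c^2I$. The result is again (A4), with $S(A)=s^2+c^2/A$. Applying Lemma A.1 a second time, the unconditional law of $b$ is

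$$\text{(A3) with}\quad y=c\vartheta,\qquad S=s^2+\frac{c^2}{vB},\tag{A6}$$

where now $\vartheta=|\vartheta|\omega$. Thus $b^\top\vartheta=\beta|\vartheta|$ and $|b|^2=[\beta^2+(1-B)S]/B$. Substituting $\beta=\sqrt T Z_\kappa$ and $S=TS_\kappa$ into (A1) proves the proposition. ∎

### A.3 A scalar comparison

After conditioning on $B$, Proposition 2 will reduce to the following statement.

**Proposition A.1.** *Let $m\ge8$, $\nu>0$, and $\theta,s,\delta\ge0$. For independent $v\sim\chi^2_m$ and $\xi\sim\mathcal N(0,1)$, put*

$$M_c=\Big(\frac{c\theta+\sqrt{c^2\nu+s^2v}\;\xi}{v}-\theta\Big)^2+\frac{\delta c^2}{v}.$$

*For every $r>0$, the probability $\Pr[M_c\le r^2]$ is nonincreasing in $c$ on $[m,\infty)$.*

The stochastic order is preserved by weak limits, so we may assume $\theta,s,\delta>0$. We write the derivative in $c$ as an integral along a curve of half-widths $d$. We then control that integral separately for $d\le\theta$ and $d\ge\theta$, and join the two ranges.

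**Step 1: the derivative.** Fix $c\ge m$, and define

$$k=v/c,\qquad\alpha=s^2/c,\qquad V=\nu+\alpha k,\qquad h(k)=k^{m/2}e^{-ck/2},$$

$$i(k,\beta)=2k\,h(k)\,\varphi_V(k\beta-\theta),\qquad j(k,\beta)=\frac{\nu\beta+\alpha\theta}{V}\,h(k)\,\varphi_V(k\beta-\theta),$$

$$\Omega(k,d)=j(k,\theta+d)-j(k,\theta-d),\qquad\Lambda(k,d)=i(k,\theta+d)+i(k,\theta-d).$$

A *path* is a bounded, nondecreasing, absolutely continuous function $d(k)\ge0$ that vanishes near $k=0$. For a path, let

$$\mathcal I[d]=\int_0^\infty\big[\Omega(k,d(k))+\Lambda(k,d(k))\,d'(k)\big]\,dk.$$

Take the path $d(k)=\sqrt{(r^2-\delta c/k)_+}$. Then

$$\Pr[M_c\le r^2\mid v]=\Phi(\xi_+)-\Phi(\xi_-),\qquad\xi_\pm=\frac{v(\theta\pm d)-c\theta}{\sqrt{c^2\nu+s^2v}}.$$

At fixed $v$ we have $c\,\partial_cd=-2kd'(k)$, and therefore

$$c\,\partial_c\xi_\pm=-\frac{k[\nu(\theta\pm d)+\alpha\theta]}{V^{3/2}}\mp\frac{2k^2d'(k)}{V^{1/2}}.$$

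It follows that $c\,\partial_c\Pr[M_c\le r^2\mid v]=-(k/h)(\Omega+\Lambda d')$.

The density of $k$ is proportional to $h(k)/k$. The conditional probability is absolutely continuous in $c$, the $\Omega$ term is integrable, and the $\Lambda$ term is nonnegative, so Fubini's theorem applies. Thus $\partial_c\Pr[M_c\le r^2]$ is a negative multiple of $\mathcal I[d]$. It suffices to prove that $\mathcal I[d]\ge0$ for every path.

**Step 2: constant half-widths $d\le\theta$.** For $x\in\mathbb R$, define

$$i_x(k,\beta)=2k\,h(k)\,\varphi_{\alpha k}(k\beta-x),\qquad j_x(k,\beta)=\frac xk\,h(k)\,\varphi_{\alpha k}(k\beta-x).$$

By Gaussian convolution, $i$ and $j$ are the averages of $i_x$ and $j_x$ over $x\sim\mathcal N(\theta,\nu)$. Let

$$J(\beta)=\int_0^\infty\!\!\int_0^\infty j_x(k,\beta)\,\varphi_\nu(x-\theta)\,dk\,dx .$$

**Lemma A.2.** *$J(\theta+d)\ge J(\theta-d)$ for $0\le d\le\theta$.*

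*Proof.* We show that, for some constant $K>0$,

$$J'(\beta)/J(\beta)\ge K(\theta-\beta)\qquad\text{for }0<\beta\le2\theta.\tag{A7}$$

Integrating (A7) over $[\theta-d,\theta+d]$ gives the lemma. Rescaling $(k,x)$ by $c/m$ replaces $(c,\theta,\nu,\alpha)$ by $(m,\,c\theta/m,\,c^2\nu/m^2,\,c\alpha/m)$ and multiplies $J$ by a constant. Since $c\theta/m\ge\theta$, it is enough to prove (A7) for $c=m$ and arbitrary $\theta,\nu,\alpha>0$.

Fix $\beta\in(0,2\theta]$ and put $\lambda^2=\beta^2+m\alpha$. Let $\mathbb E$ refer to the probability density on $(0,\infty)^2$ proportional to

$$x\,k^{(m-3)/2}\exp\Big(-\frac{\lambda^2k}{2\alpha}-\frac{x^2}{2\alpha k}+\frac{\beta x}\alpha-\frac{(x-\theta)^2}{2\nu}\Big).$$

With $\bar x=\mathbb E[x]$ and $\bar k=\mathbb E[k]$, we have $J'/J=Y$, where $Y=(\bar x-\beta\bar k)/\alpha$.

*(a) Moment identities.* Integration by parts in $k$ gives $\lambda^2\mathbb E[k\mid x]-x^2\mathbb E[1/k\mid x]=(m-1)\alpha$. Next integrate by parts in $x$ against the test functions $1$, $x$, and $k$, and use this identity to remove $1/k$:

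$$\lambda^2\mathbb E[k/x]=m\alpha\,\mathbb E[1/x]+\beta-\alpha(\bar x-\theta)/\nu,\tag{A8}$$

$$\mathbb E[x(x-\theta)]/\nu=1-m(\bar k-1)+\beta Y,\qquad\mathbb E[k(x-\theta)]/\nu=\mathbb E[k/x]-Y.\tag{A9}$$

*(b) A conditional bound.* Let $q(x)$ be the positive root of $\lambda^2q^2-m\alpha q=x^2$. Then

$$\mathbb E[k\mid x]\le q(x).\tag{A10}$$

This is a known bound on ratios of Bessel functions (Segura, 2011), and it has a short direct proof. Substituting $k=q(x)e^z$ shows that $\mathbb E[k-q(x)\mid x]$ is a positive multiple of

$$\int_{\mathbb R}\sinh(z/2)\exp\Big(\frac m2(z-\sinh z)-C\cosh z\Big)dz,\qquad C>0.$$

Pairing $z$ with $-z$ shows that this integral is negative.

We need two properties of $q$. First, $x/q(x)$ is increasing and concave with range $[0,\lambda)$, because its inverse is $\tau\mapsto m\alpha\tau/(\lambda^2-\tau^2)$. Second, with $y=2\lambda x/(m\alpha)$,

$$(xq(x))''=\frac{y(3+2y^2)}{\lambda(1+y^2)^{3/2}}\le\frac2\lambda.\tag{A11}$$

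*(c) A reference point.* Let $x_*$ be the unique positive solution of $x/q(x)+\alpha(x-\theta)/\nu=\beta$. By (A8), (A10), and Jensen's inequality,

$$\alpha(\bar x-\theta)/\nu\ \ge\ \beta-\mathbb E[x/q(x)]\ \ge\ \beta-\bar x/q(\bar x).$$

Hence $\bar x\ge x_*$.

Put $k_*=q(x_*)$, $\tau=x_*/k_*$, and $Y_*=(x_*-\beta k_*)/\alpha$. The definitions give

$$\tau-\beta=\frac{\alpha Y_*}{k_*},\qquad k_*-1=\frac{(\tau+\beta)Y_*}m,\qquad\theta-x_*=\frac{\nu Y_*}{k_*},\qquad x_*-\beta=\frac{(\lambda^2+\beta\tau)Y_*}m.\tag{A12}$$

Since also $x_*-\tau=\tau(k_*-1)$, the sequence $\beta,\tau,x_*,\theta$ is monotone, and $k_*-1$ has the sign of $\theta-\beta$. Adding the last two identities in (A12) gives

$$\theta-\beta=Y_*\big[\nu/k_*+\alpha+\beta(\tau+\beta)/m\big].$$

Let $1/K=\nu+\alpha+2\theta^2/m$. The bracket is at most $1/K$ when $\beta\le\theta$ and at least $1/K$ when $\beta\ge\theta$. In both cases $Y_*\ge K(\theta-\beta)$. It remains to show that $Y\ge Y_*$.

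*(d) Comparison with the reference point.* Write $\Delta_x=\bar x-x_*\ge0$ and $\Delta_Y=Y-Y_*$. Then $\Delta_k=\bar k-k_*$ equals $(\Delta_x-\alpha\Delta_Y)/\beta$. Subtract the first identity in (A9) from $\tau$ times the second, and use (A12):

$$(\tau+\beta)\Delta_Y=\big(\tau\,\mathbb E[k/x]-1\big)+\Big(m+\frac{\theta\tau}\nu\Big)\Delta_k-\frac\theta\nu\Delta_x-\frac1\nu\mathbb E[x(\tau k-x)].\tag{A13}$$

The reference point satisfies $\lambda^2/\tau=m\alpha/x_*+\beta-\alpha(x_*-\theta)/\nu$. Subtracting this from (A8), and bounding $1/x$ below by its tangent at $x_*$, gives

$$\tau\,\mathbb E[k/x]-1\ \ge\ -\frac{\alpha\tau}{\lambda^2}\Big(\frac m{x_*^2}+\frac1\nu\Big)\Delta_x .$$

By (A11) and $\tau<\lambda$, the function $x(\tau q(x)-x)$ is concave. It vanishes at $x_*$. Its slope there is $-m\alpha\tau/(\lambda^2+\tau^2)$, because $q'(x_*)=2\tau/(\lambda^2+\tau^2)$ and $x_*(\lambda^2-\tau^2)=m\alpha\tau$. Together with (A10), this gives

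$$\mathbb E[x(\tau k-x)]\ \le\ -\frac{m\alpha\tau}{\lambda^2+\tau^2}\,\Delta_x .$$

Inserting both bounds into (A13) yields

$$\Big[\tau+\beta+\frac\alpha\beta\Big(m+\frac{\theta\tau}\nu\Big)\Big]\Delta_Y\ \ge\ \Big(C_1+\frac{C_2}\nu\Big)\Delta_x,$$

where

$$C_1=\frac m\beta-\frac{m\alpha\tau}{\lambda^2x_*^2},\qquad C_2=\frac{\theta(\tau-\beta)}\beta+\frac{m\alpha\tau}{\lambda^2+\tau^2}-\frac{\alpha\tau}{\lambda^2}.$$

Since $m\alpha\tau\le\lambda^2x_*$ and $x_*\ge\min(\beta,\theta)\ge\beta/2$, we have $C_1\ge(m-2)/\beta>0$.

If $\beta\le\theta$, the first term of $C_2$ is nonnegative. If $\theta<\beta\le2\theta$, then $\theta\le x_*\le\tau\le\beta$, and (A12) gives

$$\frac{\theta(\beta-\tau)}\beta\le\frac{x_*(\beta-\tau)}\beta=\frac{m\alpha\tau\,(1-x_*/\beta)}{\lambda^2+\beta\tau}\le\frac{m\alpha\tau}{2(\lambda^2+\tau^2)}.$$

In either case $C_2\ge\alpha\tau(m/4-1)/\lambda^2>0$. Thus $\Delta_Y\ge0$, which proves (A7). ∎

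**Step 3: paths that stay below $\theta$.**

**Lemma A.3.** *If a path satisfies $d\le\theta$, then $\mathcal I[d]\ge0$.*

*Proof.* Define $\mathcal I_x[d]$ like $\mathcal I[d]$, with $i_x$ and $j_x$ in place of $i$ and $j$. Then $\mathcal I[d]=\int\mathcal I_x[d]\,\varphi_\nu(x-\theta)\,dx$.

For $x\le0$, the function $j_x(k,\beta)$ is nondecreasing in $\beta\ge0$, so $\mathcal I_x[d]\ge0$.

For $x>0$ and $\beta\ge0$, put $\eta_\pm=(k\beta\pm x)/\sqrt{\alpha k}$. Consider the inverse Gaussian distribution function

$$H(k,\beta)=\Phi(\eta_-)+e^{2x\beta/\alpha}\Phi(-\eta_+).$$

Using $e^{2x\beta/\alpha}\varphi(\eta_+)=\varphi(\eta_-)$, we find

$$h\,\partial_kH=j_x,\qquad\partial_\beta H=\frac{2x}\alpha e^{2x\beta/\alpha}\Phi(-\eta_+).$$

The bounds $\Phi(-\eta_+)\le\varphi(\eta_+)/\eta_+$ and $\eta_+\ge x/\sqrt{\alpha k}$ then give $0\le h\,\partial_\beta H\le i_x$.

Let $D(k,d)=H(k,\theta+d)-H(k,\theta-d)$, which is nondecreasing in $d$. Let $d_0=d(m/c)$. Then

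$$\mathcal I_x[d]\ \ge\ \int_0^\infty h\,\frac{d}{dk}D(k,d(k))\,dk=-\int_0^\infty h'\,D(k,d(k))\,dk\ \ge\ -\int_0^\infty h'\,D(k,d_0)\,dk .$$

The last step holds because $h'>0$ and $d(k)\le d_0$ for $k<m/c$, while both inequalities reverse for $k>m/c$. The final expression equals $\int_0^\infty[j_x(k,\theta+d_0)-j_x(k,\theta-d_0)]\,dk$. Averaging over $x$ gives $\mathcal I[d]\ge J(\theta+d_0)-J(\theta-d_0)$, which is nonnegative by Lemma A.2. ∎

**Step 4: half-widths $d\ge\theta$.** Define

$$\Theta(k,d)=-\int_k^\infty\Omega(k',d)\,dk'.$$

Write $\beta_\pm=\theta\pm d$, $l_\pm=\nu\beta_\pm+\alpha\theta$, and $j_\pm=j(k,\beta_\pm)$. Let $d>0$. If $l_-\le0$, then $\Omega(\cdot,d)$ is positive everywhere. If $l_->0$, then

$$\frac{j_+}{j_-}=\frac{l_+}{l_-}\exp\Big(\frac{2\theta d\,k(1-k)}V\Big).$$

This ratio exceeds one for $k\le1$ and decreases to zero on $[1,\infty)$. So $\Omega(\cdot,d)$ changes sign exactly once, from positive to negative, at some point $k_\times$. In all cases,

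$$\Theta(k,d)\le0\quad\Longrightarrow\quad\Omega(k,d)\ge0.\tag{A14}$$

**Lemma A.4.** *If $d\ge\theta$ and $\Theta(k_0,d)>0$, then $\partial_d\Theta(k_0,d)\le\Lambda(k_0,d)$.*

*Proof.* The hypothesis forces $l_->0$. The logarithmic derivatives of $j$ in $\beta$ at $\beta_\pm$ are

$$R_\pm=\frac\nu{l_\pm}+\frac{k(\theta-k\beta_\pm)}V,$$

and $\partial_d\Omega=(R_++R_-)j_+-R_-\Omega$.

Since $\beta_-\le0$, the function $R_-$ is positive and increasing in $k$. Hence $R_-(k)\,\Omega\le R_-(k_\times)\,\Omega$ for all $k$, and

$$\int_{k_0}^\infty R_-\Omega\,dk\ \le\ -R_-(k_\times)\,\Theta(k_0,d)\ <\ 0.$$

Also $1/l_++1/l_-\ge4/(l_++l_-)=2/[(\nu+\alpha)\theta]$. From here on, write $\beta=\beta_+\ge2\theta$, $l=l_+$, and $f(k)=h(k)\varphi_V(k\beta-\theta)$. We obtain

$$\partial_d\Theta(k_0,d)\ \le\ 2\int_{k_0}^\infty\Big[\frac{l\theta k(k-1)}{V^2}-\frac{l\nu}{(\nu+\alpha)\theta V}\Big]f\,dk.\tag{A15}$$

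We bound the integrand by an exact derivative. Define

$$Q=\frac{k\beta(\beta V+l)}{V^2},\qquad a=\frac{2l\theta k}{V^2(m+Q)}.$$

Because $Q\ge2\theta lk/V^2$ and $l\ge(\nu+\alpha)\theta$,

$$0<a\le1,\qquad a\le\frac{lQ}{m(\nu+\alpha)\theta}.\tag{A16}$$

Direct differentiation, with $c\ge m\ge8$ and $\beta\ge2\theta$, gives

$$-k\,\partial_k\log f=\frac{ck-m}2+\frac{\alpha k}{2V}+\frac Q2\Big(k-\frac\theta\beta\Big)\ \ge\ \frac{m+Q}2(k-1)+\frac Q4,$$

$$k\,\partial_k\log(ak)\ \le\ 2-\frac{2m\alpha k/V+Q}{m+Q}\ \le\ \frac{2\nu}V+\frac Q8 .$$

Therefore

$$-\frac{\partial_k(akf)}f\ \ge\ \frac{l\theta k(k-1)}{V^2}-a\Big(\frac{2\nu}V-\frac Q8\Big).$$

Now $Q(2\nu/V-Q/8)\le8\nu^2/V^2\le m\nu/V$. By (A16),

$$a\Big(\frac{2\nu}V-\frac Q8\Big)\le\frac{l\nu}{(\nu+\alpha)\theta V}.$$

The integrand in (A15) is thus at most $-\partial_k(akf)$. Hence

$$\partial_d\Theta(k_0,d)\le2a(k_0)k_0f(k_0)\le i(k_0,\beta_+)\le\Lambda(k_0,d).\qquad∎$$

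**Step 5: joining the two ranges.** Take any path, and define

$$F(k)=\int_0^k(\Omega+\Lambda d')\,dk',\qquad G(k)=F(k)-\max\{\Theta(k,d(k)),0\}.$$

Whenever $d(k)\le\theta$, Lemma A.3 applied to the path $\min\{d(\cdot),d(k)\}$ gives

$$F(k)\ge\Theta(k,d(k)).\tag{A17}$$

The function $G$ is locally absolutely continuous and vanishes near zero. We claim that $G'\ge0$ almost everywhere on $\{G<0\}$.

- Where $\Theta(k,d(k))\le0$, we have $G'=\Omega+\Lambda d'$ almost everywhere. This is nonnegative by (A14).
- Where $\Theta(k,d(k))>0$ and $G<0$, inequality (A17) forces $d(k)>\theta$. Then $G'=(\Lambda-\partial_d\Theta)\,d'\ge0$ by Lemma A.4.

So $G$ can never become negative. Hence $F\ge0$, and $\mathcal I[d]=\lim_{k\to\infty}F(k)\ge0$. This proves Proposition A.1. ∎

### A.4 Proof of Proposition 2 and Corollary 1

By (A6), $|b-\vartheta|^2$ has the law of

$$(\beta-|\vartheta|)^2+\frac{1-B}B(\beta^2+S)=\frac1B\Big[(\beta-B|\vartheta|)^2+\frac{1-B}B\,\frac{c^2}v\Big]+(1-B)|\vartheta|^2+\frac{1-B}B\,s^2 .$$

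Condition on $B$. The last two terms do not involve $c$. The bracket is $M_{c/B}$ from Proposition A.1, with

$$\theta=B|\vartheta|,\qquad\nu=B,\qquad\delta=B(1-B).$$

Suppose that $\kappa_1T/B\ge m$, that is, $\bar\kappa B\le\kappa_1$. By Proposition A.1 and (A1), the conditional probability of reaching any utility level is then at least as large at $\kappa_1$ as at $\kappa_2$. For other values of $B$, the two conditional probabilities differ by at most one. Averaging over $B$ gives (4).

Since $B\le1$, the right side of (4) vanishes for $\kappa_1\ge\bar\kappa$. The strict inequality of means in Corollary 1 follows from (2), because $\kappa_E^\star<\bar\kappa<1$. ∎

### A.5 Proof of Proposition 3

Choose $\mathbf P$ so that $\omega=\vartheta/|\vartheta|$ is fixed along the sequence, and put $c_i=\kappa_iT$. By (A2) and Slutsky's theorem, $b/|\vartheta|$ converges in law to $c_1W^{-1}\omega$ for the first rule and to $c_2W^{-1}\omega$ for the second.

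By (A5), $cW^{-1}\omega$ has the law of $c(\omega+t)/v$. For $c>0$ its density is continuous at $\omega$. Its value there is $C\,c^{m/2}e^{-c/2}$, with $C>0$ independent of $c$.

For $c_1>0$, the condition $\mathcal L(\kappa_1,\kappa_2)<\bar\kappa$ is equivalent to $c_1^{m/2}e^{-c_1/2}<c_2^{m/2}e^{-c_2/2}$. For $c_1=0$, the first limit is the point mass at the origin. In both cases, a small enough ball around $\omega$ has strictly less limiting probability under the first rule. By (A1), dominance fails in every market far enough along the sequence. ∎

### A.6 Proof of Proposition 4 and Corollary 2

By (A5), $|W^{-1}X|$ has the law of $|X|/(v\sqrt B)$, with $X$, $v$, and $B$ independent. The ratio $\Pr[v<\epsilon]/\epsilon^{m/2}$ is bounded and has a positive limit as $\epsilon\to0$. Also $\mathbb E[|X|^{m/2}B^{-m/4}]<\infty$. Dominated convergence gives

$$\Pr[|W^{-1}X|>y]\sim C'y^{-m/2}\qquad\text{as }y\to\infty,$$

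with $C'>0$.

Likewise, $|W^{-1/2}\zeta|^2$ has the law of $|\zeta|^2/v$, so $\Pr[|W^{-1/2}\zeta|>y]=O(y^{-m})$. The triangle inequality in (A2) now gives $\Pr[|b-\vartheta|>y]\sim C'c^{m/2}y^{-m/2}$ for $c>0$. For $c=0$ the same probability is $O(y^{-m})$. Proposition 4 follows from (A1).

For Corollary 2, an intensity above $\bar\kappa$ is dominated by $\bar\kappa$, by Proposition 2. An intensity in $[0,\bar\kappa]$ is not dominated by a smaller one, by Proposition 3, nor by a larger one, by Proposition 4. ∎

### A.7 Proof of Proposition 5

We have $\bar\kappa\to1-\rho$. Both $B$ and $v/T$ converge in probability to $1-\rho$. Part 1 then follows from (4).

For Part 2, hold $\psi$, $\gamma$, and $\sigma_g$ fixed. By Proposition 1,

$$U_\kappa-U(w_g)\ \xrightarrow{p}\ \frac{\kappa\psi^2}{\gamma(1-\rho)}-\frac{\kappa^2(\psi^2+\rho)}{2\gamma(1-\rho)^3}-\frac{\gamma\rho\,\sigma_g^2}{2(1-\rho)},$$

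which agrees with the limit in Proposition 1 of LMS. This limit is strictly larger at $\kappa_2$ than at $\kappa_1$ if

$$\frac{\kappa_1+\kappa_2}2<(1-\rho)^2\frac{\psi^2}{\psi^2+\rho}.$$

The inequality holds for large $\psi$. Choosing $u-U(w_g)$ between the two limits makes the left side of (4) tend to one. ∎

### A.8 Proof of Proposition 6

Put $b=\gamma\sqrt T\,\Sigma^{1/2}w$ and $\vartheta=\sqrt T\,\Sigma^{-1/2}\mu$. Utility is again a constant minus $|b-\vartheta|^2/(2\gamma T)$. The rule $\tilde w(\kappa)$ satisfies (A2) with $p=N$, $s=0$, and $m=T-N\ge8$.

Section A.2 applies to any $p$, with $B\sim\mathrm{Beta}((m+1)/2,(p-1)/2)$, and (A6) extends to $s=0$ by letting $s\downarrow0$. The argument of Section A.4 gives dominance when $\kappa_1T\ge m$. The argument of Section A.5 rules it out when $\kappa_2T\le m$. ∎
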